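# Extremal eigenvalue magnitudes of Kac–Murdock–Szegő matrices with a complex parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large complex $\rho$, the Kac–Murdock–Szegő matrix $K_n(\rho)=[\rho^{|k-l|}]_{k,l=1}^n$ is known to have exactly two eigenvalues of magnitude larger than $n$. We determine how far the threshold $n$ can be lowered, uniformly in $\rho\in\mathbb C$, when three or more eigenvalues are allowed to exceed it. For $4\le j\le n$, the supremum over $\rho$ of the $j$th largest eigenvalue magnitude is shown to equal
$$\sqrt{1+2\cot^2\frac{(j-1+\varepsilon)\pi}{2n}},$$
where $-2\le\varepsilon\le1$ and $\varepsilon=O(1/\min\{j,n+1-j\})$. The lower bound comes from an explicit $\rho$ on the unit circle. When $j\to\infty$ and $j/n\to0$, the supremum is asymptotic to $2\sqrt2\,n/(\pi j)$, whereas real $\rho$ give at most $(1+o(1))\,n/(\pi j)$. We also show that, for fixed imaginary $\rho$ with $|\rho|>1$ and large $n$, the maximum modulus of the analytically continued symbol is exceeded by on the order of $\sqrt n$ eigenvalues, but by at most two singular values.

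## 1. Introduction

The starting point of this paper is the study by Fikioris and Mavrogordatos [2] of the Toeplitz matrix
$$K_n(\rho)=\left[\rho^{|k-l|}\right]_{k,l=1}^n,\qquad \rho\in\mathbb C. \tag{1.1}$$
The case $0<\rho<1$ goes back to Kac, Murdock, and Szegő [5], and the eigensystem for complex $\rho$ was worked out by Fikioris [1]. For $|\rho|=1$ the matrix describes a periodic array of emitters coupled to a waveguide [8]. We take $n\ge4$ and label the eigenvalues, with algebraic multiplicity, so that
$$|\lambda_1(\rho)|\ge|\lambda_2(\rho)|\ge\dots\ge|\lambda_n(\rho)|.$$

**Definition 1.1.** The $j$th *extremal magnitude* is $\Lambda_{n,j}=\sup_{\rho\in\mathbb C}|\lambda_j(\rho)|$.

**Definition 1.2.** For $t>1$, $M_n(t)$ is the maximum over $\rho\in\mathbb C$ of the number of eigenvalues of $K_n(\rho)$ whose magnitude is larger than $t$.

Thus $\Lambda_{n,j}$ is the lowest threshold that is never exceeded by more than $j-1$ eigenvalues.

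Ref. [2] concerns the threshold $t=n$ and calls the eigenvalues exceeding it *extraordinary*. It shows that for large $|\rho|$ there are exactly two of these, and that they grow like $|\rho|^{n-1}$. Hence $\Lambda_{n,1}=\Lambda_{n,2}=\infty$. Conjecture 4.5 of [2] implies $\Lambda_{n,3}\le n$; we neither use nor prove that conjecture.

Fikioris and Papapanos [4] went on to other thresholds. They found the contour lines $|\lambda|=t$ in the $\rho$-plane for $t$ larger than about $0.21n$, and showed that loops can appear when $t<n$. There are also precise large-$n$ formulas for the eigenvalues of Hermitian [6] and complex-symmetric [7] Toeplitz matrices. Those formulas require a fixed symbol. Here $\rho$ may depend on $n$, and there is no bounded symbol when $|\rho|\ge1$. We know of no earlier determination of $\Lambda_{n,j}$ for $j\ge4$, even to leading order.

Our aim is to find $\Lambda_{n,j}$ for $4\le j\le n$. The answer involves the decreasing function $T$ and its inverse $\Theta$, given by
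$$T(\theta)=\sqrt{1+2\cot^2\frac\theta2}\quad(0<\theta\le\pi),\qquad \Theta(t)=2\arcsin\sqrt{\frac{2}{1+t^2}}\quad(t\ge1). \tag{1.2}$$
Theorem 6.1 states that, for $4\le j\le n$,
$$\Lambda_{n,j}=T\!\left(\frac{(j-1+\varepsilon_{n,j})\pi}{n}\right),\qquad -2\le\varepsilon_{n,j}\le1,\qquad \varepsilon_{n,j}=O\!\left(\frac1{\min\{j,n+1-j\}}\right).$$
For $1<t\le T(4\pi/n)\approx0.225n$, it follows that $M_n(t)$ is within 3 of $n\Theta(t)/\pi$. We obtain $M_n(t)$ exactly unless $n\Theta(t)/\pi$ is too close to an integer (Corollary 6.2).

For comparison we record a bound for real $\rho$. Section 6 of [1] locates the eigenvalues in this case in greater detail, and we give a short proof in Section 2.

**Proposition 1.3.** *Let $\rho\in\mathbb R$ and $3\le j\le n$. Then $|\lambda_j(\rho)|\le1/\sin\theta$, where $\theta=\min\{(j-2)\pi/(n-1),\,\pi/2\}$.*

As Table 1 shows, this bound does not extend to complex $\rho$.

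| range of $j$, as $n\to\infty$ | upper bound for real $\rho$ | supremum over complex $\rho$ |
|---|---|---|
| $j\to\infty$, $j/n\to0$ | $n/(\pi j)$ | $2\sqrt2\,n/(\pi j)$ |
| $j/n\to1/2$ | $1$ | $\sqrt3$ |

*Table 1. The $j$th largest eigenvalue magnitude, up to factors $1+o(1)$.*

The inverse of $K_n(\rho)$ is a rank-two perturbation of a normal matrix. That fact controls singular values, but it does not give the bounds above. Section 6.3 shows that the numbers of eigenvalues and of singular values above a threshold can differ by a multiple of $\sqrt n$.

## 2. Preliminaries

The facts that we take from earlier work are Lemma 2.5, Theorem 2.1(i), and Theorem 4.1 of [1].

**Lemma 2.1** [1].

*(i) The matrices $K_n(\rho)$, $K_n(-\rho)$, and $K_n(\bar\rho)$ have the same eigenvalue magnitudes.*

*(ii) For $\rho\ne\pm1$, $(1-\rho^2)K_n(\rho)^{-1}=(1+\rho^2)I-\rho J_\rho$. Here $J_\rho$ is tridiagonal, with diagonal $(\rho,0,\dots,0,\rho)$ and with ones on the two adjacent diagonals.*

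*(iii) Let $\rho\notin\mathbb R$ and $\mu\in\mathbb C\setminus\pi\mathbb Z$. If $z=e^{-i\mu}$ satisfies $z^n(z-\rho)=\pm(1-\rho z)$, then*
$$\sigma(\mu)=\frac{1-\rho^2}{1-2\rho\cos\mu+\rho^2}$$
*is an eigenvalue of $K_n(\rho)$.*

For $|\rho|<1$, $\sigma$ is the symbol of $K_n(\rho)$. We keep this name for all $\rho$.

*Proof of Proposition 1.3.* By symmetry and continuity, assume $\rho>0$ and $\rho\ne1$. The central $(n-2)\times(n-2)$ block of $J_\rho$ has eigenvalues $2\cos\frac{m\pi}{n-1}$, $1\le m\le n-2$. By Cauchy interlacing, at least $n-j+1$ eigenvalues of $J_\rho$ are at most $2\cos\theta$. The corresponding eigenvalues of $K_n(\rho)$ have magnitude at most
$$\frac{|1-\rho^2|}{1+\rho^2-2\rho\cos\theta}\le\frac1{\sin\theta}.\qquad\square$$

Each $|\lambda_j(\rho)|$ is continuous in $\rho$. By Lemma 2.1(i) it therefore suffices to consider
$$\rho=e^{-i\alpha},\qquad \alpha=a+ib,\qquad 0<a\le\pi/2,\quad b\in\mathbb R, \tag{2.1}$$
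and all remaining proofs assume (2.1). Note that $|\rho|=e^b$. We write $\mu=u+iv$ with $0\le u\le\pi$, and we have
$$\sigma(\mu)=\frac{i\sin\alpha}{\cos\alpha-\cos\mu}. \tag{2.2}$$
The function
$$B(\mu)=\frac{\sin\frac{\mu-\alpha}2}{\sin\frac{\mu+\alpha}2}$$
is analytic on the strip $0\le u\le\pi$ and vanishes there only at $\alpha$. Its values at $0$ and $\pi$ are $-1$ and $1$, respectively.

**Lemma 2.2.** *Distinct solutions $\mu$ of*
$$e^{-in\mu}B(\mu)=\pm1,\qquad 0<u<\pi, \tag{2.3}$$
*give distinct eigenvalues $\sigma(\mu)$ of $K_n(\rho)$. Moreover, for $\mu\ne\alpha$,*
$$i\,\frac{B'(\mu)}{B(\mu)}=\sigma(\mu), \tag{2.4}$$
$$|B(\mu)|^2=\frac{\cosh(v-b)-\cos(u-a)}{\cosh(v+b)-\cos(u+a)}, \tag{2.5}$$
$$|\cos\alpha-\cos\mu|\,\frac{B(\mu)}{|B(\mu)|}=(\cos a\cosh v-\cos u\cosh b)+i(\sin a\sinh v-\sin u\sinh b). \tag{2.6}$$

*Proof.* For $z=e^{-i\mu}$ we have $(z-\rho)/(1-\rho z)=-B(\mu)$. The first assertion thus follows from Lemma 2.1(iii) and the injectivity of the cosine on $0<u<\pi$.

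Put $s_\pm=\sin\frac{\mu\pm\alpha}2$. Then
$$2s_-s_+=\cos\alpha-\cos\mu,\qquad 2|s_\pm|^2=\cosh(v\pm b)-\cos(u\pm a),$$
$$2s_-\overline{s_+}=\cos(a-iv)-\cos(u-ib),\qquad B'/B=\sin\alpha/(2s_-s_+).$$
These identities give (2.4)–(2.6). $\square$

Throughout, we write
$$g(\theta)=\cot^2\frac\theta2,$$
so that $T^2=1+2g$. The function $g$ decreases on $(0,\pi]$ and satisfies $g(2\pi-\theta)=g(\theta)$.

## 3. A two-point inequality for the symbol

The next theorem limits the horizontal extent of a level curve of $|\sigma|$, whatever the value of $\rho$. It is the origin of the function $T$.

**Theorem 3.1.** *Let $\mu_1=u_1+iv_1$ and $\mu_2=u_2+iv_2$ satisfy $0\le u_1<u_2\le\pi$ and $|\sigma(\mu_1)|=|\sigma(\mu_2)|=t$. Then*
$$t^2\le1+\frac{g(u_2-u_1)}{1+h_-}+\frac{g(u_2+u_1)}{1+h_+},\qquad h_\pm=\frac{\sinh^2\frac{v_2\pm v_1}2}{\sin^2\frac{u_2\pm u_1}2}. \tag{3.1}$$

*Proof.* Let $c=\cos\alpha$, $w_k=\cos\mu_k$, $\delta=(\mu_2-\mu_1)/2$, and $\tau=(\mu_2+\mu_1)/2$. Then $w_1-w_2=2\sin\delta\sin\tau\ne0$. Put
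$$U=\frac{\sin\mu_1}{w_1-w_2}=\frac{\cot\delta-\cot\tau}2,\qquad V=\frac{\sin\mu_2}{w_1-w_2}=\frac{\cot\delta+\cot\tau}2.$$
The number $\omega=(c-w_2)/(c-w_1)=\sigma(\mu_1)/\sigma(\mu_2)$ has modulus 1. Partial fractions with respect to $c$ give
$$\sigma(\mu_1)\sigma(\mu_2)=\frac{c^2-1}{(c-w_1)(c-w_2)}=1+(1-\omega)U^2+(1-\omega^{-1})V^2 .$$
Now
$$1+U^2+V^2=\frac1{2\sin^2\delta}+\frac1{2\sin^2\tau},\qquad |U|^2+|V|^2=\frac{|\cot\delta|^2+|\cot\tau|^2}2.$$
By the triangle inequality,
$$t^2\le\sum_{\zeta=\delta,\tau}\frac{1+|\cos\zeta|^2}{2|\sin\zeta|^2}=\sum_{\zeta=\delta,\tau}\left(\frac12+\frac{\cos^2\operatorname{Re}\zeta}{\sin^2\operatorname{Re}\zeta+\sinh^2\operatorname{Im}\zeta}\right),$$
which is (3.1). $\square$

Fix $t>0$. By (2.2), $|\sigma(\mu)|\ge t$ iff $w=\cos\mu$ lies in the disc
$$D=\{w:\ |w-\cos\alpha|\le|\sin\alpha|/t\},$$
where we set $|\sigma(\alpha)|=\infty$. The real part $u\in[0,\pi]$ is a continuous function of $w\in\mathbb C$, because $2\cos u=|w+1|-|w-1|$. Its range on $D$ is thus an interval $[u_-,u_+]$, and $u_-<a<u_+$.

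**Corollary 3.2.**

*(i) Each line $\operatorname{Re}\mu=u$ with $u_-\le u\le u_+$ contains a point at which $|\sigma|=t$.*

*(ii) If $u_-\le u_1<u_2\le u_+$, then $t^2\le1+g(u_2-u_1)+g(u_2+u_1)$.*

*(iii) $u_-+u_+\le\pi$.*

*Proof.* Part (i) holds because $\sigma\to0$ as $v\to\infty$, and (ii) then follows from (3.1). Part (iii) is clear if $u_+\le\pi/2$. Otherwise, a point $w\in D$ with $u=u_+$ has $\operatorname{Re}w<0$. Since $\operatorname{Re}\cos\alpha\ge0$, the point $-\bar w$ also lies in $D$, and there $u=\pi-u_+$. $\square$

In particular, (ii) gives $u_+-u_-\le\Theta(t)$. Equality holds for $\rho=(t-i)/(t+i)$, because $D$ then has the segment $[\cos\Theta(t),1]$ as a diameter. We now examine this value of $\rho$.

## 4. An example with many large eigenvalues

**Theorem 4.1.** *Let $4\le j\le n$, and let the real number $x\in[3,n)$ satisfy*
$$\sqrt{x^2-3}\ \ge\ j-1+\min\left\{\frac12,\frac{\pi j}{x^2}\right\}. \tag{4.1}$$
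*Put $t=T(\pi x/n)$ and $\rho=(t-i)/(t+i)$. Then $K_n(\rho)$ has at least $j$ eigenvalues of magnitude larger than $t$.*

*Proof.* Write $\Theta=\pi x/n$. In (2.1) we have $b=0$ and $\tan(a/2)=1/t$, so that
$$r:=\frac{\sin a}t=1-\cos a=\frac2{t^2+1}.$$

*Step 1: the eigenvalues.* Put $P=\cosh v-\cos u\cos a$ and $Q=\sin u\sin a$. By (2.5), the condition $|e^{-in\mu}B|=1$ is equivalent to
$$P\tanh(nv)=Q. \tag{4.2}$$
For $v\ge0$ the left-hand side increases strictly from $0$ to $\infty$. Hence (4.2) defines a continuous curve $v=v(u)$ from $\mu=0$ to $\mu=\pi$, with $v(u)>0$ for $0<u<\pi$.

Let $\beta(u)$ be the argument of $B$ on this curve. By (2.6), $0<\beta(u)<\pi$ for $0<u<\pi$. The limiting values are $\beta(0)=\pi$ and $\beta(\pi)=0$. For each $m=1,\dots,n$, the intermediate value theorem gives a number $u_m$ with
$$nu_m-\beta(u_m)=(m-1)\pi,\qquad \frac{(m-1)\pi}n<u_m<\frac{m\pi}n. \tag{4.3}$$
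The points $\mu_m=u_m+iv(u_m)$ solve (2.3), so they give $n$ distinct eigenvalues.

On the curve we have $|\cos a-\cos\mu|=\sqrt{P^2-Q^2}=Q/\sinh(nv)$. Writing $\ell=|\sigma(\mu)|$, we obtain from (2.2), (4.2), and (2.6) that
$$\sinh(nv)=\ell\sin u,\qquad P=\sin a\,\sqrt{\ell^{-2}+\sin^2u},\qquad \sin\beta=\ell\sinh v. \tag{4.4}$$

*Step 2: points of the curve with $\ell\le t$.* Consider such a point with $0<u<\pi$, and put $W=\sqrt{1+t^2\sin^2u}$. By (4.4), $\cosh(nv)\le W$ and $P\ge rW$. Since $\cosh v-1\le(\cosh(nv)-1)/n^2$, it follows that
$$rW\le1+\frac{W-1}{n^2}-\cos u\cos a .$$
Let $d=(t^2+1)/n^2$. Since $\sin(\Theta/2)\ge x/n$, we have $d\le2/x^2\le2/9$. Using $r=1-\cos a$, we can rewrite the last display as
$$W\le1+\kappa(1-\cos u),\qquad \kappa=\frac{\cos a}{r-n^{-2}}=\frac{t^2-1}{2-d}=\frac{g(\Theta)}{1-d/2}.$$
Squaring, subtracting 1, and dividing by $1-\cos u$ gives
$$(t^2-\kappa)(1+\cos u)\le\kappa(\kappa+1)(1-\cos u).$$
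Therefore
$$g(u)\le\kappa\,\frac{t^2+1-d}{t^2+1-dt^2}\le\frac{g(\Theta)}{(1-d/2)(1-d)}\le\frac{g(\Theta)}{s^2},\qquad s=\sqrt{1-\frac3{x^2}}.$$
In other words, $\tan(u/2)\ge s\tan(\Theta/2)$. The right-hand side is at least $\tan(s\Theta/2)$ by convexity. It also equals $s\sqrt{2/(t^2-1)}$, which exceeds $1/t=\tan(a/2)$. Consequently,
$$\frac{nu}\pi\ge\sqrt{x^2-3}\qquad\text{and}\qquad u>a. \tag{4.5}$$

*Step 3: the first $j$ eigenvalues.* Suppose that $\ell\le t$ at $\mu_m$ for some $m\le j$. Since $u_m>a$, the real part of (2.6) is positive, so $\beta<\pi/2$. By (4.3) and (4.4),
$$\frac{2\beta}\pi\le\sin\beta\le\frac{t\sinh(nv)}n\le\frac{t^2\sin u_m}n<\frac{2\pi j}{x^2}.$$
Thus
$$\frac{nu_m}\pi=m-1+\frac\beta\pi<j-1+\min\left\{\frac12,\frac{\pi j}{x^2}\right\}.$$
In view of (4.1), this contradicts (4.5). $\square$

## 5. Upper bounds for arbitrary complex $\rho$

### 5.1. Counting the small eigenvalues

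We bound the number of large eigenvalues by exhibiting many small ones. To this end we write (2.3) as $\Phi(\mu)\in\pi\mathbb Z$, where
$$\Phi(\mu)=n\mu+i\log(\pm B(\mu)),\qquad \Phi'(\mu)=n+\sigma(\mu). \tag{5.1}$$
Phase equations of this kind are classical [5], [6], [7]. The factor $n+\sigma$ is the one responsible for the double eigenvalue $-n$; see Theorem 3.1 of [2] and eqn. (2.3) of [3]. What we use is that $\operatorname{Re}\Phi'>0$ wherever $|\sigma|$ is below the borderline value $n$ of [2].

**Lemma 5.1.** *Let $0<t<n$ and $|\lambda_j(\rho)|\ge t$. There exist integers $p,q$ and numbers $\gamma_-,\gamma_+\in[0,\pi)$ such that*
$$p\ge1,\quad q\le n-1,\quad q-p\ge j-2,\quad nu_-\le p\pi+\gamma_-,\quad nu_+\ge q\pi-\gamma_+, \tag{5.2}$$
*and such that the following hold.*

*(i) If $b\le0$, then $\gamma_-=\gamma_+=0$.*

*(ii) $\gamma_-+\gamma_+<10\pi/9$.*

*(iii) $\gamma_+\le\dfrac{\sin u_+\,|\sinh b|}{\cos a-\cos u_+\cosh b}$ whenever the denominator is positive.*

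*(iv) $\gamma_+\le2(\pi-u_+)$.*

*Proof.* If $u_-=0$, take $p=1$ and $\gamma_-=0$. Otherwise consider the strip $0\le u\le u_-$. There $|\sigma|\le t$, with strict inequality for $u<u_-$. Also, $-B$ is the quotient of $\sin\frac{\alpha-\mu}2$ and $\sin\frac{\alpha+\mu}2$, both of which have positive real part. We may therefore define $\Phi$ using the principal logarithm of $-B$, and then $\Phi(0)=0$.

By (5.1), $\partial_v\operatorname{Im}\Phi=\operatorname{Re}\Phi'\ge n-t>0$. Hence the zero set of $\operatorname{Im}\Phi=nv+\log|B|$ is a continuous curve $v=v(u)$ starting at $\mu=0$. We have $v(u)\ge0$, because $|B|\le1$ on $[0,\pi]$ by (2.5).

Along this curve, $\Phi$ is real and runs from $0$ to $nu_--\beta_-$, where $\beta_-\in(-\pi,\pi)$ is the argument of $-B$ at $u_-+iv(u_-)$. Put
$$p=\max\left\{1,\left\lceil\frac{nu_--\beta_-}\pi\right\rceil\right\},\qquad\gamma_-=\max\{\beta_-,0\}.$$
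The values $\pi,2\pi,\dots,(p-1)\pi$ are attained by $\Phi$ at points with $0<u<u_-$. These points give $p-1$ eigenvalues of magnitude less than $t$.

If $u_+=\pi$, take $q=n-1$ and $\gamma_+=0$. Otherwise repeat the argument on the strip $u_+\le u\le\pi$, using the principal logarithm of $B$. Along the resulting curve, on which again $v(u)\ge0$, $\Phi$ runs from $nu_+-\beta_+$ to $\Phi(\pi)=n\pi$. Here $\beta_+\in(-\pi,\pi)$ is the argument of $B$ at $u_++iv(u_+)$. With
$$q=\min\left\{n-1,\left\lfloor\frac{nu_+-\beta_+}\pi\right\rfloor\right\},\qquad\gamma_+=\max\{-\beta_+,0\},$$
we obtain $n-1-q$ further eigenvalues of magnitude less than $t$. Thus $j\le n-(p-1)-(n-1-q)$, and (5.2) follows.

(i) If $b\le0$ and $v\ge0$, then $\operatorname{Im}B\ge0$ by (2.6). Hence $\beta_-\le0$ and $\beta_+\ge0$ whenever these are defined.

(ii) We may suppose that $\gamma_-+\gamma_+\ge\pi$. Both terms are then positive, and $b>0$. Define
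$$A_\pm=\arctan\!\left(\cot\frac{|u_\pm-a|}2\,\tanh\frac{b-v(u_\pm)}2\right),\qquad E_\pm=\arctan\!\left(\cot\frac{u_\pm+a}2\,\tanh\frac{b+v(u_\pm)}2\right).$$
For $0<\theta<\pi$, the argument of $\sin(\theta+iy)$ is $\arctan(\cot\theta\tanh y)$. Hence $\gamma_-=A_--E_-$ and $\gamma_+=A_++E_+$.

We have $E_->0$ because $u_-+a<\pi$. Each of $A_-,A_+,E_+$ is less than $\pi/2$, so our supposition forces all three to be positive. In particular $v(u_+)<b$, and so
$$\tan E_+\le\cot\frac{u_-+a}2\,\tanh b\le2\cot\frac{u_-+a}2\,\tanh\frac b2\le2\tan E_-.$$
It follows that
$$E_+-E_-\le\max_{y>0}\,(\arctan2y-\arctan y)=\arctan\frac1{\sqrt8}<\frac\pi9 .$$
Together with $A_-+A_+<\pi$, this proves (ii).

(iii), (iv) We may suppose that $\gamma_+>0$, so that $b>0$. Let $Z$ be the right-hand side of (2.6) at $u_++iv(u_+)$. Its argument is $-\gamma_+$, and
$$-\operatorname{Im}Z\le\sin u_+\sinh b,\qquad\operatorname{Re}Z\ge\cos a-\cos u_+\cosh b .$$
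This gives (iii). Part (iv) is trivial for $u_+\le\pi/2$. For $u_+>\pi/2$, the same two inequalities give $\gamma_+<\pi/2$ and $\tan\gamma_+\le\tan(\pi-u_+)$. $\square$

### 5.2. Explicit bounds

**Theorem 5.2.** *For $\rho\in\mathbb C$ and $4\le j\le n$,*
$$|\lambda_j(\rho)|\le T\!\left(\frac{(j-3)\pi}n\right)<n. \tag{5.3}$$
*For $|\rho|\le1$ and $3\le j\le n$,*
$$|\lambda_j(\rho)|^2\le1+\cot^2\frac{(j-2)\pi}{2n}+\cot^2\frac{j\pi}{2n}. \tag{5.4}$$

*Proof.* Both claimed bounds on $|\lambda_j|^2$ are at most $T(\pi/n)^2<1+8n^2/\pi^2<n^2$. It is therefore enough to prove them with $|\lambda_j|$ replaced by any $t$ such that $0<t<n$ and $t\le|\lambda_j|$.

Apply Lemma 5.1, and let
$$\gamma=\gamma_-+\gamma_+,\qquad u_1=\frac{p\pi+\gamma_-}n,\qquad u_2=\frac{q\pi-\gamma_+}n.$$
In both cases of the theorem, $u_2-u_1\ge((j-2)\pi-\gamma)/n>0$. Hence $u_-\le u_1<u_2\le u_+$. By (5.2) we also have $j\le p+q\le2n-j$. So $u_1+u_2$ lies between $(j\pi-\gamma)/n$ and $2\pi-(j\pi-\gamma)/n$. With $f(x)=g(\pi x/n)$, Corollary 3.2(ii) yields
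$$t^2\le1+f(j-2-\gamma/\pi)+f(j-\gamma/\pi).$$
If $|\rho|\le1$, then $\gamma=0$ and we have (5.4).

For general $\rho$, put $m=j-3\in[1,n-3]$. Lemma 5.1(ii) gives $t^2\le1+f(m-\frac19)+f(m+1)$, so it remains to show that
$$f(m-\tfrac19)-f(m)\le f(m)-f(m+1).$$
The function $F(x)=-f'(x)=\frac\pi n\cot\frac{\pi x}{2n}\csc^2\frac{\pi x}{2n}$ is positive, decreasing, and convex on $(0,n)$. Hence the left-hand side is at most $\frac19F(m-\frac19)$, and the right-hand side is at least $F(m+\frac12)$. Finally, since $\sin\theta/\theta$ decreases on $(0,\pi/2)$,
$$\frac{F(m-\frac19)}{F(m+\frac12)}\le\frac{n-m+\frac19}{n-m-\frac12}\left(\frac{m+\frac12}{m-\frac19}\right)^3\le\frac{56}{45}\left(\frac{27}{16}\right)^3<9.\qquad\square$$

### 5.3. Nearly extremal parameters

The loss in (5.3) comes mostly from the phases $\gamma_\pm$. If $\rho$ is nearly extremal, then (3.1) is nearly an equality, and this forces $\gamma_+$ to be small.

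**Theorem 5.3.** *There is an absolute constant $C$ such that, if $4\le j\le n$, $\rho\notin\mathbb R$, and $t=|\lambda_j(\rho)|\ge1$, then*
$$\frac{n\Theta(t)}\pi\ge j-1-\frac C{\min\{j,n+1-j\}}.$$

*Proof.* Write $\Theta=\Theta(t)$, $\psi=\pi-\Theta$, and $N=n\sin\Theta$. All implied constants are absolute.

By (5.3), $t<n$ and $n\Theta/\pi\ge j-3$. We may assume that $n\Theta/\pi<j-1$. Then
$$N\ge2\min\{j-3,\,n+1-j\}\ge\tfrac12\min\{j,\,n+1-j\}.$$
It thus suffices to prove $(j-1)\pi\le n\Theta+O(1/N)$. For bounded $N$ this follows from $n\Theta/\pi\ge j-3$, so we take $N$ larger than a suitable absolute constant.

We will use $\sin\Theta\asymp\Theta\psi$. Also, the formulas $g'/g=-2/\sin\theta$ and $g''/g=(4+2\cos\theta)/\sin^2\theta$ imply
$$g(\Theta+s\sin\Theta)=g(\Theta)\left(1-2s+O(s^2)\right),\qquad|s|\le\tfrac12. \tag{5.5}$$

*Step 1: location of $u_\pm$.* By (5.2), $u_+-u_-\ge(j-4)\pi/n\ge\Theta-3\pi/n$. Hence (5.5) gives
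$$g(u_+-u_-)\le g(\Theta)(1+O(1/N)).$$
Corollary 3.2(ii) says that $2g(\Theta)\le g(u_+-u_-)+g(u_++u_-)$, so
$$g(u_++u_-)\ge g(\Theta)(1-O(1/N)).$$
By Corollary 3.2(iii), $u_++u_-\le\pi$. Monotonicity of $g$ and (5.5) then give $u_++u_-\le\Theta+O(1/n)$. Therefore
$$u_-=O(1/n),\qquad u_+=\Theta+O(1/n).$$
Since $1/n=\sin\Theta/N$, we have in particular $0<u_+<\pi$ and $\sin u_+\asymp\sin\Theta$.

*Step 2: location of the extreme points.* Put
$$\nu=\frac{\Theta-u_+}{\sin\Theta}=O(1/N),\qquad \eta=\sqrt{|\nu|+N^{-2}}.$$
When (5.5) is applied at $u_+-u_-$ and at $u_++u_-$, the terms linear in $u_-$ cancel in the sum. We get
$$g(u_+-u_-)+g(u_++u_-)=2g(\Theta)\left(1+2\nu+O(N^{-2})\right).$$
Choose $\mu_\pm=u_\pm+iv_\pm$ with $|\sigma(\mu_\pm)|=t$, as in Corollary 3.2(i). Theorem 3.1, applied to these two points, gives
$$\sum_\pm g(u_+\pm u_-)\,\frac{h_\pm}{1+h_\pm}\le4g(\Theta)\left(\nu+O(N^{-2})\right).$$
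Both factors $g(u_+\pm u_-)$ are comparable to $g(\Theta)$. Hence $h_\pm=O(\eta^2)$ and
$$\nu\ge-O(N^{-2}). \tag{5.6}$$
The definition of $h_\pm$ now gives $v_\pm=O(\Theta\eta)$. Since $1/n\le\Theta\eta$, we have $\mu_-=O(\Theta\eta)$ and $\mu_+=\Theta+O(\Theta\eta)$. The points $w_\pm=\cos\mu_\pm$ of $\partial D$ thus satisfy
$$w_-=1+O(\Theta^2\eta),\qquad w_+=\cos\Theta+O(\Theta^2\eta). \tag{5.7}$$

*Step 3: the bound $\gamma_+=O(\eta)$.* Let $\zeta=\eta/\psi$, and let $c_0>0$ be a small absolute constant. If $\zeta\ge c_0$, Lemma 5.1(iv) gives $\gamma_+=O(\psi)=O(\eta)$. Suppose then that $\zeta<c_0$.

As a function of $w$, $u$ attains its maximum over $D$ at $w_+$. It is smooth there, and its gradient is a positive multiple of $-\sin\mu_+$. This gradient must point along the outward normal of $D$. If $R$ denotes the radius of $D$, it follows that
$$\cos\alpha=w_++Re^{i\chi},\qquad\chi=\arg\sin\mu_+=\arctan(\cot u_+\tanh v_+)=O(\zeta).$$
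The condition $|w_--\cos\alpha|=R$ reads
$$|w_--w_+|^2=2R\operatorname{Re}\left[(w_--w_+)e^{-i\chi}\right].$$
By (5.7), $R=\sin^2(\Theta/2)\,(1+O(\zeta))$. Consequently,
$$2\sin^2\frac\alpha2=1-\cos\alpha=\sin^2\frac\Theta2\,\big(1+O(\zeta)\big).$$
Take square roots, and use that the arcsine is analytic near $[0,1/\sqrt2]$. This gives $\alpha=a_0+O(\Theta\zeta)$, where $a_0\in(0,\pi/2)$ is defined by $\cos a_0=\cos^2(\Theta/2)$. Hence $b=O(\Theta\zeta)$ and
$$\cos a-\cos u_+\cosh b=\sin^2\frac\Theta2+O(\Theta^2\zeta).$$
For $c_0$ small enough, this quantity is positive and comparable to $\Theta^2$. Lemma 5.1(iii) then yields
$$\gamma_+=O\!\left(\frac{\Theta\psi\cdot\Theta\zeta}{\Theta^2}\right)=O(\eta).$$

*Step 4: conclusion.* By (5.2), $q\ge j-1$. Using Step 3 and (5.6), we find
$$(j-1)\pi\le nu_++\gamma_+=n\Theta-N\nu+O(\eta)\le n\Theta-N|\nu|+O\!\left(\sqrt{|\nu|}\right)+O(1/N).$$
For any constant $C_1$ we have $C_1\sqrt{|\nu|}-N|\nu|\le C_1^2/(4N)$. The right-hand side is therefore at most $n\Theta+O(1/N)$. $\square$

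## 6. Extremal magnitudes

### 6.1. The $j$th largest eigenvalue

The example of Section 4 and the bounds of Section 5 together give our main result.

**Theorem 6.1.** *For $4\le j\le n$,*
$$T\!\left(\frac{j\pi}n\right)\le\Lambda_{n,j}\le T\!\left(\frac{(j-3)\pi}n\right). \tag{6.1}$$
*Moreover, with the absolute constant $C$ of Theorem 5.3,*
$$\Lambda_{n,j}=T\!\left(\frac{(j-1+\varepsilon_{n,j})\pi}{n}\right),\qquad-\frac C{\min\{j,n+1-j\}}\le\varepsilon_{n,j}\le\frac8j. \tag{6.2}$$

*Proof.* The upper bound in (6.1) is (5.3). For $j=n$ the lower bound equals 1, and it follows from $K_n(0)=I$. For $j<n$, apply Theorem 4.1 with $x=j$; condition (4.1) holds because $\sqrt{j^2-3}\ge j-\frac12$ for $j\ge4$.

Thus the equation in (6.2) defines a number $\varepsilon_{n,j}\in[-2,1]$. Its lower bound follows from Theorem 5.3 and continuity. Its upper bound is already known for $j\le8$. For $j\ge9$, let $x=j-1+8/j$, so that $x<n$. Then $3/x\le4/j$ and $\pi j/x^2\le4/j$. Hence
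$$\sqrt{x^2-3}\ge x-\frac3x\ge j-1+\frac{\pi j}{x^2},$$
and Theorem 4.1 applies. $\square$

The last column of Table 1 follows from (6.1), since $T(\pi/2)=\sqrt3$ and $T(\theta)\sim2\sqrt2/\theta$ as $\theta\to0$.

### 6.2. On the number of eigenvalues above a threshold

**Corollary 6.2.** *Let $1<t\le T(4\pi/n)$, and put*
$$X=\frac{2n}\pi\arcsin\sqrt{\frac2{1+t^2}}.$$
*Then $\lfloor X\rfloor\le M_n(t)<X+3$, and $\rho=(t-i)/(t+i)$ gives at least $\lfloor X\rfloor$ eigenvalues of magnitude larger than $t$. Furthermore, there is an absolute constant $C'$ such that*
$$M_n(t)=\lfloor X\rfloor+1\qquad\text{whenever}\qquad\operatorname{dist}(X,\mathbb Z)>\frac{C'}{\min\{X,n-X\}}.$$

*Proof.* We have $4\le X<n$. Theorem 4.1 with $x=X$ and $j=\lfloor X\rfloor$ gives the lower bound. For $4\le j\le n$,
$$M_n(t)\ge j\iff\Lambda_{n,j}>t\iff j-1+\varepsilon_{n,j}<X. \tag{6.3}$$
Taking $j=M_n(t)$ and using $\varepsilon_{n,j}\ge-2$ gives the upper bound.

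Now let $C'=\max\{8,2C\}$, and assume the condition on $\operatorname{dist}(X,\mathbb Z)$. By (6.2), the last inequality in (6.3) holds for $j=\lfloor X\rfloor+1$. For $j=\lfloor X\rfloor+2$, either $j>n$ or $\min\{j,n+1-j\}\ge\frac12\min\{X,n-X\}$. In the latter case that inequality fails, again by (6.2). $\square$

### 6.3. The limit $n\to\infty$ for fixed imaginary $\rho$

Let $\rho=iy$ with $y>1$. The maximum of $|\sigma|$ on the real axis is
$$\sigma_{\max}=\frac{y^2+1}{y^2-1}.$$
For this $\rho$ and large $n$, the threshold $n$ of [2] can be lowered to $\sigma_{\max}+O(1/n)$ without admitting a third eigenvalue. It cannot be lowered to $\sigma_{\max}$.

**Proposition 6.3.** *Fix $y>1$. At most two singular values of $K_n(iy)$ exceed $\sigma_{\max}$. As $n\to\infty$, we have $|\lambda_3(iy)|\le\sigma_{\max}+O(1/n)$, and the number of eigenvalues of magnitude larger than $\sigma_{\max}$ is asymptotic to*
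$$\frac2\pi\sqrt{n\left(y-\frac1y\right)\log\frac{y+1}{y-1}}.$$

*Proof.* Implied constants may depend on $y$. Consider the vectors whose first and last entries vanish. By Lemma 2.1(ii), $K_n(\rho)^{-1}$ agrees on these with $((1+\rho^2)I-\rho J_0)/(1-\rho^2)$. The latter matrix is normal, and its eigenvalues $1/\sigma(\frac{m\pi}{n+1})$ have magnitude at least $1/\sigma_{\max}$. The assertion on singular values follows from the minimax principle.

For the eigenvalues, take $a=\pi/2$ and $b=\log y$. On the rectangle $0\le u\le\pi$, $|v|\le b/2$, the function $B$ has no zeros. Define $\Phi$ there by (5.1), using the branch of $\log(-B)$ that vanishes at $0$. By (2.6), $\operatorname{Im}(-B)>0$ on $(0,\pi)$, so $\Phi(\pi)=(n-1)\pi$.

For large $n$, $\operatorname{Im}\Phi$ is increasing and changes sign on each vertical segment of the rectangle. Its zero set is a curve from $0$ to $\pi$, on which
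$$v=-\frac{\log|B(u)|}n+O(n^{-2}),\qquad\Phi=nu+O(1).$$
This curve contains solutions $\mu_m$ of (2.3) with real parts $m\pi/n+O(1/n)$, for $m=1,\dots,n-2$. Since $v=O(1/n)$, the corresponding $n-2$ eigenvalues have magnitude at most $\sigma_{\max}+O(1/n)$.

Finally, $\sigma_{\max}=\coth b$. By (2.2), the inequality $|\sigma(\mu)|>\sigma_{\max}$ is equivalent to $|\cos\mu+i\sinh b|<\sinh b$, that is, to
$$\cos^2u+\sinh^2v<2\sinh b\,\sin u\,\sinh v .$$
On the curve this forces $u-\pi/2=O(n^{-1/2})$. By (2.5), $|B(\pi/2)|=(y-1)/(y+1)$. In that range of $u$, the inequality therefore takes the form
$$n\left(u-\frac\pi2\right)^2<\left(y-\frac1y\right)\log\frac{y+1}{y-1}+o(1).$$
Counting the $\mu_m$ that satisfy it gives the stated formula. The two remaining eigenvalues do not affect the asymptotics. $\square$
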